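# A Square-Root Law for Policy Switching in Time Bounded Reachability of CTMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for time bounded reachability in a continuous-time Markov decision process (CTMDP) is a switching signal that selects one decision vector at a time. We ask how often it has to switch in order to be nearly optimal. Fix a finite CTMDP with exit rates at most $\lambda$, an initial distribution, and a time bound $T\ge 1/\lambda$. We show that some deterministic policy with at most $k$ constant pieces is within $O(\lambda T/k^2)$ of the optimum, whatever the numbers of states and actions. A matching lower bound shows that, for small $\varepsilon$, the worst-case number of pieces needed for $\varepsilon$-optimality is $\Theta(\sqrt{\lambda T/\varepsilon})$. The bounds given by time discretisation are superlinear in $\lambda T$. For $m$ states and arbitrary rates, $O(\sqrt m\,\varepsilon^{-1}\log(1/\varepsilon))$ pieces suffice, and the dependence on $m$ is optimal. Both upper bounds come from a rounding theorem. If the start of any policy is blurred on a time scale $\sigma$, then its transient distributions are reproduced exactly by a mixture of deterministic policies that switch at expected rate $O(1/\sigma)$. The upper bounds are existence results. They control the average dwell time and not the minimum dwell time.

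## 1 Introduction

CTMDPs model systems in which a controller chooses among actions whose effects arrive after exponentially distributed delays. Their basic verification problem is *time bounded reachability*: maximise the probability of reaching a goal state before a deadline $T$. The best action depends on the time that is left. An optimal policy can be taken to be a piecewise constant function from time to *decision vectors*, which assign an action to every state [2, 3].

Salamati, Soudjani and Majumdar [1] treat such a policy as the switching signal of a switched system and reduce the order of each mode separately. Every switch then resets the reduced state and adds a term to their error recursion, so they limit switching by a dwell time. They measure the resulting loss of optimality on a queueing example and leave a guarantee for future work. This raises a question about the model itself, before any reduction: *how many times must the decision vector change in a nearly optimal policy?*

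The known answers come from discretisation. With exit rates at most $\lambda$, a uniform grid gives an $\varepsilon$-optimal policy with $O((\lambda T)^2/\varepsilon)$ pieces [5, 6]. The level-$j$ nets of Fearnley, Rabe, Schewe and Zhang [6] use $O(\lambda T(\lambda T/\varepsilon)^{1/j})$ intervals. Their policies switch again inside each interval, a number of times bounded in terms of the model size. Adaptive grids [7] often do better in practice, without a better worst-case bound. These analyses add up local errors over intervals of length at most about $1/\lambda$. We show that a policy can stay constant, on average, for much longer.

**Bounded rates.** For a given initial distribution and $\lambda T\ge1$, some deterministic policy with at most $k$ pieces loses $O(\lambda T/k^2)$ (Theorem 2). An acyclic family loses $\Omega(\min\{1,\lambda T/k^2\})$ (Theorem 4). For small $\varepsilon$, the worst-case number of pieces is therefore $\Theta(\sqrt{\lambda T/\varepsilon})$. To our knowledge this is the first size-independent bound that is sublinear in $\lambda T$. It corresponds to an average dwell time [8] of order $\sqrt{\varepsilon T/\lambda}$, which grows with the horizon.

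**Arbitrary rates.** With $m$ states, $O(\sqrt m\,\varepsilon^{-1}\log(1/\varepsilon))$ pieces suffice for all rates and horizons (Theorem 3). For fixed small $\varepsilon$, the worst case is thus of order $\sqrt{\min\{\lambda T,m\}}$. If the deadline may be exceeded by a fixed fraction, the number of pieces needed does not depend on the model at all (Corollary 1).

**Rounding.** Our main tool is Theorem 1, which turns a slowly varying occupation measure into a random, rarely switching policy with no error. We first approximate the measure by holding random decision vectors. We then reserve a small fraction of the time for a faster copy of the same construction, which cancels the error. A two-step correction makes this fraction smaller than the ratio of the two time scales, so the switching rates of all levels have a finite sum.

Several ingredients have precedents. Replacing a fixed duration by an exponential one is the randomisation of Carr [9], and Butkova et al. [10] use a Poisson counter as a clock for CTMDPs. Lemma 1 is a determinantal form of the splitting of randomised stationary policies into deterministic ones [11]. Krylov [12] uses smoothing to analyse piecewise constant controls of diffusions. Zhong [13] computes, for a fixed jump model, the first-order cost of freezing the action itself between grid times. In our setting the action still follows the state, and the bounds are uniform over models.

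## 2 Continuous-Time Markov Decision Processes

**Definition 1.** A CTMDP has a finite set $S$ of $m$ states and a finite nonempty set $\mathcal D_s$ of actions for each $s\in S$. Let $\mathcal P$ be the set of pairs $(s,a)$ with $a\in\mathcal D_s$. The rates form a $\mathcal P\times S$ matrix $Q$ with zero row sums and $Q((s,a),s')\ge0$ for $s'\ne s$. The *exit rate* of $(s,a)$ is $-Q((s,a),s)$. One state, $\mathbf{good}$, is absorbing. The *decision vectors* are the elements of $\mathbf D=\prod_s\mathcal D_s$.

A *mixed* decision vector $\rho$ gives a distribution $\rho(\cdot\mid s)$ on each $\mathcal D_s$. Let $E_\rho$ be the $S\times\mathcal P$ matrix with entry $\rho(a\mid s)$ at $(s,(s,a))$ and zeros elsewhere. The associated generator is $Q_\rho=E_\rho Q$. This also defines $E_d$ and $Q_d$ for $d\in\mathbf D$. Let $J$ be the $\mathcal P\times S$ matrix that sums over actions, so that $E_\rho J=I$.

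**Definition 2.** A *policy* $\pi$ is a piecewise constant map from a time interval to $\mathbf D$, with finitely many pieces on bounded intervals. We write $\#\pi$ for its number of pieces, $\Phi_\pi(t,t')$ for its transition matrix from $t$ to $t'$, and $\Phi_\pi$ for the transition matrix over its whole interval.

As in [1], the action may change while the process waits in a state. Let $g$ be the indicator vector of $\mathbf{good}$. The vector $V(t)$ of maximal probabilities of reaching $\mathbf{good}$ within time $t$ solves

$$\dot V=\max_{d\in\mathbf D}Q_dV,\qquad V(0)=g .$$

For every $R$ there is a policy $\pi^*$ on $[0,R]$ such that $Q_{\pi^*(t)}V(R-t)=\dot V(R-t)$ on each piece; see [2] or [4, Theorem 5]. We call $\pi^*$ *optimal for $R$*. The function $V$ is continuously differentiable and nondecreasing. Moreover, $\Phi_\pi V(r)\le V(r+t)$ for every policy $\pi$ of length $t$.

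For an initial distribution $\alpha$, put $p^*(t)=\alpha\Phi_{\pi^*}(0,t)$. Then

$$p^*(t)V(R-t)=\alpha V(R),\qquad p^*(t)\dot V(R-t)=\alpha\dot V(R)\qquad(0\le t\le R). \tag{1}$$

Indeed, both left-hand sides are continuous and have derivative zero on each piece.

Given $\alpha$ and $T$, the *loss* of a policy $\pi$ of length $T$ is $\alpha V(T)-\alpha\Phi_\pi g$.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Inequalities, absolute values and squares of vectors are entrywise. For $x\ge0$, we write $\|x\|$ for the sum of its entries.

## 3 Rounding to Policies with Few Switches

### 3.1 From Policies to Flows

A vector function $f\ge0$ on $\mathbb R$ is *$h$-smooth* if it is $C^2$ and $|f^{(j)}|\le h^{-j}f$ for $j=1,2$. Such a function satisfies $f(t)\le e^{|t-v|/h}f(v)$. Nonnegative combinations of $h$-smooth functions are $h$-smooth.

Let $\phi_b$ be the probability density proportional to $\operatorname{sech}(t/b)$. It is even and $b$-smooth, and $|\phi_b^{(3)}|\le Cb^{-3}\phi_b$. Its mass outside $[-u,u]$ is at most $2e^{-u/b}$.

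**Definition 3.** A *flow* with source $\beta:\mathbb R\to\mathbb R_{\ge0}^S$ and rate $\kappa\ge0$ is a row vector function $x:\mathbb R\to\mathbb R_{\ge0}^{\mathcal P}$ satisfying

$$\dot xJ=\beta-x(\kappa J-Q). \tag{2}$$

The flow is $h$-smooth if both $x$ and $\beta$ are.

A flow describes mass that enters according to $\beta$, moves through the CTMDP, and is removed at rate $\kappa$. A policy that is started at a random time with density $\phi_\sigma$ gives a $\sigma$-smooth flow, however often the policy switches. We will show that this flow is also generated by policies that switch rarely.

**Theorem 1 (Rounding).** *Take any CTMDP, an initial distribution $\alpha$, a policy $\pi$ on $[0,\infty)$, and $\sigma>0$. There are a random time $\Theta$ with density $\phi_\sigma$ and a random policy $\Pi$ on $[\Theta,\infty)$ such that, for every real $t$,*

$$\mathbb E\big[1_{\Theta\le t}\,\alpha\Phi_\Pi(\Theta,t)\big]=\mathbb E\big[1_{\Theta\le t}\,\alpha\Phi_\pi(0,t-\Theta)\big]. \tag{3}$$

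*The expected number of pieces of $\Pi$ that begin by time $t$ is at most $\frac C\sigma\,\mathbb E(t-\Theta)_+$.*

The pair $(\Theta,\Pi)$ is drawn without observing the CTMDP. The constant depends on neither the size of the model nor its rates.

### 3.2 Holding a Random Decision Vector

Fix $\kappa>0$ and put

$$K_\rho=(\kappa I-Q_\rho)^{-1}E_\rho=\int_0^\infty e^{-\kappa u}e^{uQ_\rho}E_\rho\,du\ \ge 0 .$$

For $z\in\mathbb R^{\mathcal P}_{\ge0}$, its *ratio* is the mixed decision vector $\rho(a\mid s)=z_{s,a}/(zJ)_s$. We make a fixed arbitrary choice where the denominator vanishes. Since $z=zJE_\rho$, we have

$$K_\rho(\kappa J-Q)=I,\qquad z(\kappa J-Q)K_\rho=z . \tag{4}$$

**Lemma 1.** *For every mixed decision vector $\rho$, the formula*

$$\mu_\rho(d)=\frac{\det(\kappa I-Q_d)}{\det(\kappa I-Q_\rho)}\prod_{s}\rho(d(s)\mid s)$$

*defines a probability distribution on $\mathbf D$, and $\sum_d\mu_\rho(d)K_d=K_\rho$.*

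*Proof.* The determinants are positive, because the matrices are real and their eigenvalues have positive real parts. Row $s$ of $\kappa I-Q_d$ depends only on $d(s)$. Multilinearity of the determinant therefore shows that the weights sum to one.

The entry of $\det(\kappa I-Q_d)K_d$ at $(s_0,(s,a))$ equals $\operatorname{adj}(\kappa I-Q_d)_{s_0,s}\,1_{d(s)=a}$. This cofactor omits row $s$ and is multilinear in the other rows. Its mean under the product distribution $\rho$, including the indicator, is thus $\operatorname{adj}(\kappa I-Q_\rho)_{s_0,s}\,\rho(a\mid s)$. ∎

**Example 1.** Consider one transient state with two actions: *wait*, with exit rate $0$, and *go*, with exit rate $r$. If $\rho$ gives each action probability $1/2$, then $\mu_\rho$ selects *wait* with probability only $\kappa/(2\kappa+r)$. The bias compensates for the longer stay that results from holding *wait*.

To follow a target $z(t)$ that moves with time, we draw a label $v$ close to the current time and use the ratio of $z(v)$. The next lemma bounds the error.

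**Lemma 2.** *Let $x$ and $q$ be $1$-smooth, with values in $\mathbb R^{\mathcal P}$ and $\mathbb R^S$. Let $b\in(0,1/4]$, $\ell>0$ and $\xi\in[0,1/2]$. Suppose that $z$ is $C^2$ and*

$$\tfrac12x\le z\le2x,\qquad|\ddot z|\le2\ell^{-2}x,\qquad z(\kappa J-Q)=q+\chi,\qquad|\chi|\le\xi q .$$

*Let $\rho(v)$ be the ratio of $z(v)$, and put $F(t)=\int\phi_b(t-v)\,q(t)K_{\rho(v)}\,dv$. Then $F(\kappa J-Q)=q$, and*

$$|(F-z)^{(j)}|\le C\,(b^2\ell^{-2}+b+\xi)\,b^{-j}x\qquad(j=0,1,2).$$

*Proof.* The identity follows from (4). Equation (4) also gives $(q(v)+\chi(v))K_{\rho(v)}=z(v)$, so

$$F(t)-z(t)=(\phi_b*z-z)(t)+\int\phi_b(t-v)\big(q(t)-q(v)-\chi(v)\big)K_{\rho(v)}\,dv . \tag{5}$$

We use the bound $\int\phi_b(u)|u|^ie^{2|u|}du\le Cb^i$, valid for $i=0,1,2$.

For the first term of (5), we have $|\ddot z(v)|\le2\ell^{-2}e^{|t-v|}x(t)$. Taylor's formula and the evenness of $\phi_b$ bound its $j$th derivative by $Cb^{2-j}\ell^{-2}x$.

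For the second term, we have $q(v)K_{\rho(v)}\le2z(v)\le4e^{|t-v|}x(t)$. In addition,

$$|q(t)-q(v)|\le|t-v|\,e^{|t-v|}q(v),\qquad|\dot q(t)|,\ |\ddot q(t)|\le e^{|t-v|}q(v).$$

Differentiate $j$ times in $t$ under the integral. The term in which all derivatives fall on $\phi_b$ is bounded by $C(b+\xi)b^{-j}x$. Every other term is bounded by $Cb^{1-j}x$. ∎

The proof never differentiates $K_{\rho(v)}$, which can vary rapidly with $v$ in a large model.

### 3.3 Reduction to a Smaller Flow

**Proposition 1.** *There are absolute constants $\delta,\zeta\in(0,1/2)$ with the following property. Let $x$ be an $h$-smooth flow with source $\beta$ and rate $\kappa$. Put*

$$\nu=\delta^{-6}/h,\qquad\kappa^+=\kappa+\nu,\qquad q=\beta+\nu\,xJ,\qquad h^+=\delta^2h/3 .$$

*There are $\tau>0$ and distributions $M_t$ on $\mathbf D$, continuous in $t$, for which the functions*

$$y(t)=(1-\zeta)\sum_d\int_0^\tau M_{t-u}(d)\,q(t-u)\,e^{-\kappa^+u}e^{uQ_d}E_d\,du, \tag{6}$$

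$$\beta^+(t)=\zeta q(t)+(1-\zeta)\sum_dM_{t-\tau}(d)\,q(t-\tau)\,e^{-\kappa^+\tau}e^{\tau Q_d} \tag{7}$$

*make $x^+=x-y$ an $h^+$-smooth flow with source $\beta^+$ and rate $\kappa^+$. Moreover, for all $t$,*

$$\frac{\|x^+(t)\|}{h^+}\le\frac12\,\frac{\|x(t)\|}{h},\qquad\|q(t)\|\le2\kappa^+\|x(t)\| . \tag{8}$$

*Proof.* Rescale time so that $h=1$. We take $\delta$ sufficiently small; none of the constants $C$ below depends on it. The matrices $K_\rho$ and distributions $\mu_\rho$ are formed with rate $\kappa^+$.

The function $q$ is $1$-smooth, and (2) becomes

$$x(\kappa^+J-Q)=q-\dot xJ,\qquad|\dot xJ|\le xJ\le\delta^6q . \tag{9}$$

Summing over states gives $\|q\|\le(\kappa^++1)\|x\|$, which proves the second part of (8).

*Step 1: the distributions $M_t$.* Apply Lemma 2 with $z_0=x$, $\ell=1$, $b=\delta$ and $\xi=\delta^6$. The resulting function $F_0$ satisfies $|(F_0-x)^{(j)}|\le C_0\delta^{1-j}x$ for an absolute constant $C_0\ge1$. Put

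$$w=2C_0\delta,\qquad z_1=\frac{x-(1-w)F_0}{w}=x-\frac{1-w}{w}(F_0-x).$$

Then $x/2\le z_1\le3x/2$ and $|\ddot z_1|\le2\delta^{-2}x$. By (9) and the identity in Lemma 2,

$$z_1(\kappa^+J-Q)=q-\dot xJ/w .$$

We can therefore apply Lemma 2 to $z_1$, with $\ell=\delta$, $b=\delta^2$ and $\xi=\delta^5$. It gives $F_1$ with $|(F_1-z_1)^{(j)}|\le C\delta^{2-2j}x$.

Let $F=(1-w)F_0+wF_1$. Then $F-x=w(F_1-z_1)$, so

$$|(F-x)^{(j)}|\le C\delta^{3-2j}x\qquad(j=0,1,2). \tag{10}$$

In particular, $F\le2x$. With $\rho_i(v)$ the ratio of $z_i(v)$, define

$$M_t=(1-w)\int\phi_\delta(t-v)\,\mu_{\rho_0(v)}\,dv+w\int\phi_{\delta^2}(t-v)\,\mu_{\rho_1(v)}\,dv,$$

and write $\psi_d(t)=M_t(d)\,q(t)$. Lemma 1 gives $F=\sum_d\psi_dK_d$. Each function $t\mapsto M_t(d)$ is $\delta^2$-smooth, with third derivative bounded by $C\delta^{-6}M_t(d)$. Hence $\psi_d$ is $(\delta^2/2)$-smooth.

*Step 2: the effect of holding.* Put $\tau=3\log(1/\delta)/\kappa^+$, so that $\tau\le\delta^5$. Let $k_d(u)=e^{-\kappa^+u}e^{uQ_d}E_d$. Then $y=(1-\zeta)(F-U-Z)$, where

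$$U(t)=\sum_d\psi_d(t)\int_\tau^\infty k_d(u)\,du,\qquad Z(t)=\sum_d\int_0^\tau\big(\psi_d(t)-\psi_d(t-u)\big)k_d(u)\,du .$$

The function $U$ is nonnegative and $(\delta^2/2)$-smooth. Its mass is $\|U\|=\delta^3\|q\|/\kappa^+\le2\delta^3\|x\|$.

For $0\le u\le\tau$ and $j=0,1,2$, we have

$$|\psi_d^{(j)}(t)-\psi_d^{(j)}(t-u)|\le C\delta^{3-2j}\psi_d(t).$$

For $j=0,1$, this follows from the mean value theorem. For $j=2$, write $\ddot\psi_d=(\ddot Mq+2\dot M\dot q)+M\ddot q$. The bracket has derivative bounded by $C\delta^{-6}\psi_d$, and the last term is itself bounded by $\psi_d$. It follows that

$$|Z^{(j)}|\le C\delta^{3-2j}F\le C\delta^{3-2j}x. \tag{11}$$

*Step 3: the remainder.* By (10) and (11), there is an absolute constant $C_1$ with $|(x-F+Z)^{(j)}|\le C_1\delta^{3-2j}x$. Choose $\zeta=2C_1\delta^3$. Then

$$x^+=\big[\zeta x+(1-\zeta)(x-F+Z)\big]+(1-\zeta)U .$$

The bracket lies between $\zeta x/2$ and $3\zeta x/2$. Its $j$th derivative is bounded by $\frac32\zeta\delta^{-2j}x$. Thus the bracket is $(\delta^2/3)$-smooth, and so is $x^+$. Also $\|x^+\|\le(3C_1+2)\delta^3\|x\|$, which gives the first part of (8) for small $\delta$.

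The source $\beta^+$ is a nonnegative combination of $q$ and of translates of the entries of the $\psi_d$. It is therefore $h^+$-smooth as well.

Finally, differentiating (6) gives $\dot yJ=q-\beta^+-y(\kappa^+J-Q)$. Subtracting this from $\dot xJ=q-x(\kappa^+J-Q)$ gives the flow equation for $x^+$. ∎

### 3.4 Construction of the Switching Signal

Let $x^\pi(t)=\alpha\Phi_\pi(0,t)E_{\pi(t)}$ for $t\ge0$, and let $x^\pi(t)=0$ for $t<0$. Then $x_0=\phi_\sigma*x^\pi$ is a $\sigma$-smooth flow with source $\beta_0=\phi_\sigma\alpha$ and rate $\kappa_0=0$.

Applying Proposition 1 repeatedly gives flows $x_n$ with sources $\beta_n$ and rates $\kappa_n$. It also gives the associated data $\nu_n,q_n,y_n,\tau_n,M^{(n)}$. Note that $\kappa_{n+1}=\nu_0+\dots+\nu_n\le2\nu_n$. Algorithm 1 turns these data into a random policy.

> **Algorithm 1: Random switching signal**
>
> 1. Draw $\Theta$ with density $\phi_\sigma$. Set $t\leftarrow\Theta$ and $n\leftarrow0$.
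> 2. *(A call at level $n$.)* With probability $\zeta$, set $n\leftarrow n+1$ and repeat this step.
> 3. Otherwise draw $d$ from $M^{(n)}_t$, and draw independent exponential times $u_0,\dots,u_n$ with rates $\nu_0,\dots,\nu_n$.
> 4. Hold $d$ for the time $u=\min\{\tau_n,u_0,\dots,u_n\}$, and set $t\leftarrow t+u$.
> 5. If $u=\tau_n$, set $n\leftarrow n+1$. If $u=u_j$, set $n\leftarrow j$. Go to step 2.

*Proof of Theorem 1.* By (8), $\nu_n\|x_n(t)\|\le2^{-n}\nu_0\|x_0(t)\|$. Hence

$$x_n=\sum_{j\ge n}y_j,\qquad\sum_n\|q_n(t)\|\le8\nu_0\|x_0(t)\|=\frac C\sigma\,\mathbb P(\Theta\le t). \tag{12}$$

Run the CTMDP from $\alpha$ at time $\Theta$ under Algorithm 1. Let $\hat q_n(t)_s$ be the intensity of calls at level $n$ and time $t$ at which the CTMDP is in state $s$.

Regard (6) and (7) at level $n$ as positive linear operators $\mathcal Y_n$ and $\mathcal B_n$ acting on $q$. Suppose that calls at level $n$ have intensity $f$. Then $\mathcal Y_nf$ is the state-action occupation during the holds they start. Likewise, $\mathcal B_nf$ is the intensity of the immediately following calls that are at level $n+1$. A hold at any level $j\ge n$ ends in a call at level $n$ at rate $\nu_n$.

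The operator that maps the intensity of a call to that of the next call is therefore

$$(\mathcal Mf)_n=\mathcal B_{n-1}f_{n-1}+\nu_n\sum_{j\ge n}(\mathcal Y_jf_j)J,$$

where the first term is absent for $n=0$. Counting calls in order gives $\hat q=\sum_{i\ge0}\mathcal M^if^0$, with $f^0=(\beta_0,0,0,\dots)$.

On the other hand, $q_n=\beta_n+\nu_nx_nJ$. By (6), (7) and (12), this says that $q=f^0+\mathcal Mq$. Positivity of $\mathcal M$ gives $\hat q\le q$.

By (12), the expected number of calls up to time $t$ is at most $\frac C\sigma\mathbb E(t-\Theta)_+$. So the algorithm almost surely defines a policy on $[\Theta,\infty)$, and the bound on its pieces holds.

The state-action distribution at time $t$, on the event $\Theta\le t$, is

$$\sum_n\mathcal Y_n\hat q_n(t)\le\sum_ny_n(t)=x_0(t).$$

Both sides have total mass $\mathbb P(\Theta\le t)$, so they are equal. Multiplying by $J$ gives (3). ∎

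## 4 Time-Bounded Reachability with Bounded Rates

**Theorem 2.** *Let all exit rates be at most $\lambda$, and let $\lambda T\ge1$. For every initial distribution and every integer $k\ge1$, there is a policy with at most $k$ pieces and loss at most $C\lambda T/k^2$.*

We rescale time so that $\lambda=1$. Theorem 1 produces a policy with a random starting time, and we absorb the shift by stretching the part of the policy that precedes it. We do this on a sequence of intervals that become shorter near both ends of $[0,T]$.

### 4.1 Stretching a Policy

Write $\pi[r]$ for the policy $\pi$ with time rescaled linearly to length $r$. It has the same number of pieces as $\pi$. Let $\operatorname{Poi}_r(n)=e^{-r}r^n/n!$.

**Lemma 3.** *Let $p(r)=\alpha\Phi_{\pi[r]}$. For $r>0$ and $f\in[-1,1]^S$,*

$$(\dot p(r)f)^2\le p(r)f^2/r,\qquad|\ddot p(r)f|\le2/r .$$

*Consequently, for $r>0$ and $r+\theta>0$,*

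$$0\le\dot V(r)\le r^{-1/2},\qquad V(r+\theta)\ge V(r)+\theta\dot V(r)-\frac{\theta^2}{\min\{r,r+\theta\}}. \tag{13}$$

*Proof.* Uniformise at rate one. Given that there are $n$ events, their relative positions in the interval do not depend on $r$. Hence $p(r)=\sum_n\operatorname{Poi}_r(n)\,p_n$, with distributions $p_n$ independent of $r$.

The first two derivatives in $r$ multiply the Poisson weights by $(n-r)/r$ and by $((n-r)^2-n)/r^2$. The first factor has second moment $1/r$, so Cauchy–Schwarz gives the first bound. The second factor has absolute mean at most $2/r$.

Now let $\pi$ be optimal for $r$. The function $r'\mapsto\Phi_{\pi[r']}g$ lies below $V$ and touches it at $r$. The two functions have the same derivative there, and (13) follows from Taylor's formula. ∎

### 4.2 Extending a Policy

For a policy $\pi$ of length $t\le T$, define its *regret* by

$$\operatorname{reg}(\pi)=\alpha V(T)-\alpha\Phi_\pi V(T-t)\ge0 .$$

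For $t=T$ this is the loss. Fix a price $\gamma\in(0,1]$ per piece and put

$$\Psi(\pi)=\sqrt{\operatorname{reg}(\pi)}+\gamma\,\#\pi .$$

**Proposition 2.** *Let $\ell\ge\gamma$, and let $\pi$ have length $t_0$, where $t_0\ge\ell$ and $T-t_0\ge2\ell$. There is a policy $\pi'$ of length $t_0+\ell$ with $\Psi(\pi')\le\Psi(\pi)+C\gamma^{1/2}\ell^{1/4}$.*

*Proof.* Put

$$R=T-t_0,\qquad\omega=\operatorname{reg}(\pi),\qquad\eta=\gamma^{1/2}\ell^{1/4},\qquad\sigma=\eta\sqrt\ell .$$

Then $\sigma\le\ell$ and $\gamma\ell/\sigma=\eta$. Write $p_\theta=\alpha\Phi_{\pi[t_0+\theta]}$ and $p=p_0$, and let $\dot p$ be the derivative at $\theta=0$.

Apply Theorem 1 with initial distribution $p$ to a policy that is optimal for $R$, continued arbitrarily after time $R$. The event $G=\{|\Theta|\le\ell/2\}$ has probability at least $c$, and

$$\mathbb P(G^c)\le2e^{-\ell/(2\sigma)}\le C(\sigma/\ell)^6=C\eta^2\gamma^2/\ell^2\le C\eta^2 .$$

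In the rest of this proof, $\mathbb E$ is conditional on $G$, and $\Pi$ is restricted to $[\Theta,\ell]$. Thus

$$\mathbb E\,\Theta=0,\qquad\mathbb E\,\Theta^2\le C\eta^2\ell,\qquad\mathbb E\,\#\Pi\le C\ell/\sigma .$$

Let $\pi'$ consist of $\pi[t_0+\Theta]$ followed by $\Pi$. It has length $t_0+\ell$. With $W=\Phi_\Pi V(R-\ell)$, its regret is $\alpha V(T)-p_\Theta W$.

We first bound $\mathbb E\,pW$. Let $p^*$ be the distribution under the optimal policy started from $p$, and let $|\theta|\le\ell/2$. Apply (13) at $r=R-\ell+\theta$ with increment $-\theta$, and use (1). This gives

$$p^*(\ell-\theta)V(R-\ell)\ge pV(R)-\theta\,p\dot V(R)-2\theta^2/\ell .$$

By (3) at time $\ell$ and the bound on $\mathbb P(G^c)$, we obtain

$$\mathbb E\,pW\ge pV(R)-C\eta^2=\alpha V(T)-\omega-C\eta^2 . \tag{14}$$

Next we show that $W$ is close to $V(R)$ in mean square. For $|\theta|\le\ell/2$ and $f\in[0,1]^S$, Lemma 3 gives

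$$|p_\theta f-pf-\theta\,\dot pf|\le2\theta^2/\ell,\qquad|V(R-\theta)-V(R)|\le|\theta|/\sqrt\ell . \tag{15}$$

It also gives $|\dot p\,(V(R-\theta)-V(R))|\le|\theta|/\ell$. Since $p_\theta V(R-\theta)\le\alpha V(T)$, it follows that

$$pV(R-\theta)\le\alpha V(T)-\theta\,\dot pV(R)+3\theta^2/\ell .$$

Put $D=V(R-\Theta)-W$. Its entries lie in $[0,1]$, because $\Pi$ has length $\ell-\Theta$. The last inequality and (14) give $\mathbb E\,pD\le\omega+C\eta^2$. Using $D^2\le D$ and (15), we get

$$\mathbb E\,p\,(W-V(R))^2\le2\omega+C\eta^2 . \tag{16}$$

Finally, use (14), (15) and $\mathbb E[\Theta\,\dot pV(R)]=0$. Then apply Lemma 3, Cauchy–Schwarz and (16):

$$\begin{aligned}\mathbb E\operatorname{reg}(\pi')&\le\omega+C\eta^2+\big|\mathbb E\big[\Theta\,\dot p\,(W-V(R))\big]\big|\\&\le\omega+C\eta^2+C\eta\sqrt{2\omega+C\eta^2}\ \le\ (\sqrt\omega+C\eta)^2 .\end{aligned}$$

By Jensen's inequality,

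$$\mathbb E\,\Psi(\pi')\le\Psi(\pi)+C\eta+C\gamma\ell/\sigma\le\Psi(\pi)+C\eta .$$

Some outcome does at least as well as the mean. ∎

*Proof of Theorem 2.* Let $\gamma\le1/2$. Choose $N\ge1$ so that $\ell_0=2^{-N}T$ lies in $[\gamma,2\gamma)$. Divide $[0,T]$ at the points

$$\ell_0,\ 2\ell_0,\ 4\ell_0,\ \dots,\ T/2,\ \dots,\ T-4\ell_0,\ T-2\ell_0,\ T-\ell_0 .$$

On the first and last intervals, use any constant decision vector. Each adds at most $\ell_0$ to the regret, since the choice of policy matters there only if a uniformisation event occurs. Proposition 2 applies to each of the other intervals in turn.

Every length $2^{-j}T$ occurs at most twice among those intervals, and $T\ge1$. The resulting policy therefore satisfies

$$\Psi(\pi)\le2\sqrt{2\gamma}+2\gamma+C\gamma^{1/2}\sum_{j\ge1}(2^{-j}T)^{1/4}\le C_2\gamma^{1/2}T^{1/4}$$

for an absolute constant $C_2$.

Take $\gamma=C_2^2\sqrt T/k^2$. If $\gamma\le1/2$, then $\Psi(\pi)\le\gamma k$. Hence $\#\pi\le k$, and the loss is at most $\gamma^2k^2=C_2^4T/k^2$. If $\gamma>1/2$, then $2C_2^2T/k^2>1$, and any constant policy will do. ∎

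## 5 Time-Bounded Reachability with Arbitrary Rates

We now drop the bound on the rates. The first step trades a little time for a bound on switching.

**Lemma 4.** *Let $0<R<T$ and $0<\varepsilon\le1/2$. There is a random policy of length $T$ whose expected reachability probability is at least $\alpha V(R)-\varepsilon$, and whose expected number of pieces is at most $C\frac{T}{T-R}\log(1/\varepsilon)$.*

*Proof.* Put $u=(T-R)/2$ and $\sigma=u/\log(4/\varepsilon)$. Apply Theorem 1 at time $t=R+u$ to a policy that is optimal for $R$, continued arbitrarily. The event $G=\{|\Theta|\le u\}$ fails with probability at most $\varepsilon/2$.

On $G$, the restriction of $\Pi$ to $[\Theta,t]$ has length between $R$ and $T$. Prolong its last piece to obtain length $T$. Off $G$, use a constant policy.

Since $\mathbf{good}$ is absorbing, (3) bounds the expected reachability probability below by

$$\mathbb P(G)\,\alpha V(R)-\mathbb P(G^c)\ge\alpha V(R)-\varepsilon .$$

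The expected number of pieces is at most $1+C(T+\sigma)/\sigma$. ∎

**Corollary 1.** *Let $0<\vartheta\le1$ and $0<\varepsilon\le1/2$. For every CTMDP, initial distribution $\alpha$ and $R>0$, some policy with at most $C(\vartheta\varepsilon)^{-1}\log(1/\varepsilon)$ pieces reaches $\mathbf{good}$ by time $(1+\vartheta)R$ with probability at least $\alpha V(R)-\varepsilon$.*

*Proof.* Apply Lemma 4 with tolerance $\varepsilon/2$. Reachability probabilities are at most one, so the random policy attains $\alpha V(R)-\varepsilon$ with probability at least $\varepsilon/2$. Conditioning on this event multiplies the expected number of pieces by at most $2/\varepsilon$. ∎

To meet the original deadline, we need to know how fast $V$ can increase. For discrete-time chains, Norris, Peres and Zhai [14] bound the probability of first hitting a state at time $t$ by $m/t$. In continuous time we obtain a square root, even under optimal control. The proof is a Tanaka-type computation for two independent runs.

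**Lemma 5.** *In a CTMDP with $m$ states, $\dot V(R)\le\sqrt m/(2R)$ for every $R>0$.*

*Proof.* Fix $\alpha$ and a policy optimal for $R$, and let $p(t)$ be its state distribution. Put $v(t)=V(R-t)$ and $u(t)=\dot V(R-t)\ge0$. Define

$$H_{ij}=v_i-v_j,\qquad L(t)=\sum_{i,j}p_i\,p_j\,|H_{ij}| .$$

This is the mean absolute difference of two independent copies of a $[0,1]$-valued variable. Hence $0\le L\le1/2$.

On a piece with decision vector $d$, let $\mathcal Q=Q_d\otimes I+I\otimes Q_d$ be the generator of two independent runs. Then $\dot H=-\mathcal QH$. With $\operatorname{sgn}(0)=0$, for almost every $t$,

$$\dot L=\sum_{i,j}p_ip_j\Big[(\mathcal Q|H|)_{ij}-\operatorname{sgn}(H_{ij})(\mathcal QH)_{ij}\Big].$$

Every bracket is nonnegative, by convexity of the absolute value. The bracket for $i=j$ equals

$$2\sum_{i'\ne i}Q_d(i,i')\,|v_{i'}-v_i|\ \ge\ 2(Q_dv)_i=2u_i .$$

Therefore $\int_0^R\sum_ip_i^2u_i\,dt\le1/4$. Also $\int_0^Ru_i\,dt\le1$ for each $i$. By (1) and Cauchy–Schwarz,

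$$R\,\alpha\dot V(R)=\int_0^R\sum_ip_iu_i\,dt\le\sqrt{1/4}\,\sqrt m .$$

Taking $\alpha$ to be a point mass proves the claim. ∎

**Theorem 3.** *For every CTMDP with $m$ states, every initial distribution, every $T>0$ and every $0<\varepsilon\le1/2$, there is a policy with loss at most $\varepsilon$ and at most $C\sqrt m\,\varepsilon^{-1}\log(1/\varepsilon)$ pieces.*

*Proof.* Put $R=(1-\varepsilon/\sqrt m)T\ge T/2$. Lemma 5 gives $\alpha V(T)-\alpha V(R)\le\varepsilon$. Lemma 4 then gives a random policy with expected loss at most $2\varepsilon$. Its expected number of pieces is at most $C\sqrt m\,\varepsilon^{-1}\log(1/\varepsilon)$.

Both the loss and the number of pieces are nonnegative. By Markov's inequality, some outcome has both at most three times these bounds. Now replace $\varepsilon$ by $\varepsilon/6$. ∎

## 6 A Worst-Case Family

**Theorem 4.** *Let $\lambda T\ge1$ and $k\ge1$. There is an acyclic CTMDP with $3\lceil\lambda T\rceil+2$ states, exit rates at most $\lambda$ and a fixed initial state, in which every policy with at most $k$ pieces has loss at least $c\min\{1,\lambda T/k^2\}$.*

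*Proof.* Let $\lambda=1$ and $N=\lceil T\rceil$. The states are $A_i,B_i,G_i$ for $1\le i\le N$, together with the absorbing states $\mathbf{good}$ and $\mathbf{bad}$. The initial state is $A_1$. Every other exit rate is one, and the jumps are as follows.

- From $A_i$, go to $B_i$ with probability $1/(N-i+1)$, and otherwise to $A_{i+1}$.
- In $B_i$, choose an action $a\in\{0,1/K,\dots,1\}$, where $K$ is fixed below. Go to $G_{N+1-i}$ with probability $a$, to $\mathbf{good}$ with probability $(1-a^2)/2$, and otherwise to $\mathbf{bad}$.
- From $G_j$, go to $G_{j-1}$, where $G_0=\mathbf{good}$.

The actions implement the quadratic scoring rule [15]. Under every policy, the probability of being in $B_i$ at time $t$ is $w_i(t)=\operatorname{Poi}_t(i)/N$. Let $f_i(t)$ be the probability of reaching $\mathbf{good}$ from $G_{N+1-i}$ in time $T-t$. Then $\dot f_i(t)=-\operatorname{Poi}_{T-t}(N-i)$.

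A policy that uses action $a_i(t)$ in $B_i$ has reachability probability

$$\sum_i\int_0^Tw_i(t)\left[\frac{1+f_i(t)^2}{2}-\frac{(a_i(t)-f_i(t))^2}{2}\right]dt .$$

Rounding each $f_i$ to the nearest action makes the total contribution of the squared errors at most $1/(8K^2)$. So every policy has loss at least

$$\frac12\sum_i\int_0^Tw_i\,(a_i-f_i)^2\,dt-\frac1{8K^2}. \tag{17}$$

Divide $[T/3,2T/3]$ into $\lceil\sqrt T\rceil$ equal parts, and cut these further at the switching times of the policy. This gives at most $k+\lceil\sqrt T\rceil$ intervals $I$. Each has length at most $\sqrt T/3$, and the policy is constant on it.

For each $I$, at least $\sqrt T/3$ indices $i\in\{1,\dots,N\}$ lie within $2\sqrt T$ of every point of $I$. For these indices and $t\in I$, Stirling's formula gives

$$w_i(t)\ge cT^{-3/2},\qquad|\dot f_i(t)|\ge cT^{-1/2}.$$

Since $f_i$ is monotone and $a_i$ is constant on $I$, we have $\int_I(a_i-f_i)^2\,dt\ge c|I|^3/T$. By convexity, the first term of (17) is therefore at least

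$$cT^{-2}\sum_I|I|^3\ \ge\ \frac{cT}{(k+\lceil\sqrt T\rceil)^2}\ \ge\ c\min\{1,T/k^2\}.$$

Choose $K$ so that $1/(8K^2)$ is at most half of this bound. ∎

**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $\lambda T\ge1$. Consider the least number of pieces needed for loss at most $\varepsilon$, in the worst case over initial distributions and CTMDPs with exit rates at most $\lambda$.*

1. *This number is $\Theta(\sqrt{\lambda T/\varepsilon})$.*
2. *If the CTMDPs have at most $m\ge5$ states, it lies between*
$$c\sqrt{\frac{\min\{\lambda T,m\}}{\varepsilon}}\qquad\text{and}\qquad C\min\left\{\sqrt{\frac{\lambda T}{\varepsilon}},\ \frac{\sqrt m}{\varepsilon}\log\frac1\varepsilon\right\}.$$

*Proof.* The upper bounds are Theorems 2 and 3. The lower bounds follow from Theorem 4, with $\varepsilon_0$ smaller than its constant. For the second part, apply that theorem with the rate $\min\{\lambda,\lfloor(m-2)/3\rfloor/T\}$. ∎

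## 7 Discussions

We have determined, up to an absolute constant, how often a nearly optimal policy must change its decision vector in the worst case. The answer grows as the square root of $\lambda T$. For a fixed tolerance, it is also at most of the order of the square root of the number of states. Both facts rest on an exact representation of slowly varying flows that is independent of the size and rates of the model.

Our upper bounds count switches, and some pieces of the resulting policies may be very short. They therefore do not supply the *minimum* dwell time that the error bound of [1] assumes. The lower bound does apply to that notion. A policy with minimum dwell time $\tau\le T$ has at most $2T/\tau$ pieces, so for $\lambda T\ge1$ its worst-case loss is at least $c\min\{1,\lambda\tau^2/T\}$. We leave the exact cost of a minimum dwell time open.

The policies we construct depend on the initial distribution and the time bound. The constants are large, and we make no claim about the cost of computing the policies. Finally, when only $m$ is bounded, Corollary 2 leaves the dependence on the tolerance between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}\log(1/\varepsilon)$.
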